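# Image inpainting using shearlets and total variation: recovery of smooth edges to every order by convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known guarantees for inpainting by ℓ¹ minimization of shearlet coefficients apply at those scales where the shearlets are longer than the gap. Total variation inpainting replaces a short hidden arc by its chord. We study the sum of the two penalties, with the shearlet term taken at a single scale. Our images have disjoint closed $C^\infty$ edges with nonvanishing jump. The mask consists of separated holes of diameter at most $h$, or lies in a strip of width $h$ transversal to the edges. For piecewise constant images, we prove that the $L^1$ error of a minimizer is $O(h^N)$ for every $N$ as $h\to0$. If moreover the holes are discs, or the mask is the whole strip, then for small $h$ the minimizer is unique and has sharp edges within $O(h^N)$ of the true ones. For piecewise smooth images, a variant using a generalized total variation with $m$ auxiliary derivatives has error $O(h^{1+m/2})$.

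*Keywords:* Inpainting; ℓ¹ minimization; Shearlets; Total variation; Dual certificates.

## 1. Introduction

An inpainting method has to continue the edges of an image across a region where no data are available. Two classes of convex methods are widely used for this task. Variational methods minimize a measure of regularity, most commonly the total variation [7, 8]. Representation-based methods minimize the ℓ¹ norm of the coefficients in a frame of wavelets, curvelets or shearlets [13, 18].

A geometric analysis of the second class was initiated by King, Kutyniok and Zhuang [18], using the clustered sparsity of Donoho and Kutyniok [11]. They proved that the subband of a line singularity at frequency $2^{2j}$ is asymptotically recovered by shearlets if the gap has width $o(2^{-j})$, that is, if it is shorter than the shearlets of that subband. Other scalings and the presence of texture were treated in [10, 14]. Guo, Labate and Rodriguez Ayllon [16] considered curvilinear singularities. They obtained the width $o(2^{-j})$ for ℓ¹ minimization, with a modified mask operator, and the width $o(2^{-3j/4})$ for thresholding.

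For a given gap $h$, these ℓ¹ results concern frequencies below $h^{-2}$, and hence details larger than $h^2$. Genzel and Kutyniok [14] expect some restriction of this kind to be necessary. Total variation meets the same scale for a different reason: it replaces a curved arc of length $h$ by its chord, which misses the arc by about $h^2$. However, the visible part of a $C^\infty$ curve with given derivative bounds determines the hidden part up to $O(h^N)$ for every $N$. It is natural to ask whether a convex method can reach this accuracy.

In this paper we show that *the sum of the total variation and a single-scale shearlet ℓ¹ norm does so*, for piecewise constant images with disjoint smooth closed edges. The mask may consist of separated small holes or lie in a thin strip transversal to the edges. Thus the gap needs to be shorter than the shearlets at one scale only. For discs and full strips, we also prove that the reconstructed edge is perfectly sharp when $h$ is small. For piecewise smooth images with nonvanishing jump, a higher-order version of the functional reaches any prescribed order.

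The mechanism is the following. Shearlets that cross an edge at an angle have almost vanishing coefficients, so the corresponding entries of a subgradient of the ℓ¹ norm are essentially free. We use them to synthesize, along the hidden arcs, a function that cancels both the curvature and the contribution of the shearlets tangent to the edge. The total variation then prevents blurring and oscillation at all finer scales.

Hybrid functionals of this kind have long been used in computations [5, 13, 17], but we know of no earlier guarantee of this type for them. Our higher-order term is a variant of the total generalized variation of [2]. Error estimates through dual certificates are standard [3, 4]. We take the idea of treating level sets as solutions of a prescribed curvature problem from [6, 9]. The closest result on sharp edges is that of De Castro, Duval and Petit [9]. They prove stable recovery of shapes from measurements with a $C^1$ kernel, *assuming* that a nondegenerate certificate exists. Here the certificates are constructed.

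Section 2 contains the main results, Theorems 1–3. The shearlet estimates are collected in Section 3. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5.

### 1.1. Notation and basic definitions

We write $\hat q(\xi)=\int q(x)e^{-2\pi i\xi\cdot x}dx$. For $u\in BV(\mathbb R^2)$, let $TV(u)=|Du|(\mathbb R^2)$. The perimeter of $E$ in an open set $O$ is $\operatorname{Per}(E;O)=|D\mathbb 1_E|(O)$. We use the coarea formula $TV(u)=\int\operatorname{Per}(\{u>t\})\,dt$ [1, Theorem 3.40]. Tensors carry the Euclidean norm, $D$ adds a last index, and $\operatorname{div}$ contracts the last index.

The constants $c,C>0$ may change from line to line. They never depend on $h$ or on the particular mask. A quantity is *negligible* if it is $O(h^N)$ for every $N$. In all proofs $h$ is sufficiently small.

### 1.2. Multiscale representations: shearlets

We use the smooth Parseval frame of shearlets of Guo and Labate [15], also used in [16, 18]. In the cone $|\xi_2|\le|\xi_1|$ its elements are

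$$\hat\psi_{j,\ell,k}(\xi)=2^{-3j/2}\,W(2^{-2j}\xi)\,V\!\left(2^j\tfrac{\xi_2}{\xi_1}-\ell\right)e^{2\pi i\xi A_{(1)}^{-j}B_{(1)}^{-\ell}k},\qquad A_{(1)}=\begin{pmatrix}4&0\\0&2\end{pmatrix},\quad B_{(1)}=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

The windows are smooth and real, $\operatorname{supp}V\subset[-1,1]$, and $W$ is even and supported in $\{\frac1{16}\le|\xi|_\infty\le\frac12\}$. The frame also contains the analogous elements of the other cone, boundary elements and a coarse scale system. All its elements are real-valued.

Let $\{\psi_\eta:\eta\in M_j\}$ be the elements of scale $j$, with $j$ large, and put $\lambda=2^{2j}$. We need three consequences of the construction.

**(F1)** Each $\psi_\eta$ has a center $x_\eta$ and orthonormal vectors $n_\eta,\tau_\eta$ such that
$$\hat\psi_\eta(\xi)=\lambda^{-3/4}a_\eta(\lambda^{-1}\xi\cdot n_\eta,\ \lambda^{-1/2}\xi\cdot\tau_\eta)\,e^{-2\pi i\xi\cdot x_\eta}.$$
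The $a_\eta$ have uniformly bounded derivatives of each order. They are supported in a fixed compact set on which the first variable does not vanish. In the first cone, $n_\eta$ is parallel to $(1,2^{-j}\ell)$.

**(F2)** The set $M_j$ splits into *families*, given by the cone and the shear, on which $n_\eta$ is constant. At most $C(1+\alpha\lambda^{1/2})$ families have their direction in a given angle of size $\alpha$. Within a family, the points $(\lambda x_\eta\cdot n_\eta,\lambda^{1/2}x_\eta\cdot\tau_\eta)$ are uniformly separated.

**(F3)** If $q\in L^2$ and $\hat q$ is supported in $\mathcal A=\{0.18\lambda\le|\xi|\le0.245\lambda\}$, then $q=\sum_{\eta\in M_j}\langle q,\psi_\eta\rangle\psi_\eta$. Indeed $\mathcal A\subset\{\lambda/8<|\xi|_\infty<\lambda/4\}$, where the Fourier transforms of all other frame elements vanish.

Set $r_\eta(x)=\lambda|(x-x_\eta)\cdot n_\eta|+\lambda^{1/2}|(x-x_\eta)\cdot\tau_\eta|$. By (F1) and (F2), for all $a,b,N$,

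$$|\partial_{n_\eta}^a\partial_{\tau_\eta}^b\psi_\eta|\le C\lambda^{3/4+a+b/2}(1+r_\eta)^{-N},\qquad \sum_{\eta\text{ in one family}}(1+r_\eta)^{-3}\le C.\tag{1}$$

For $u\in L^1$ and $\sigma\in\ell^\infty(M_j)$, define

$$\Lambda(u)=2^{-3j/2}\sum_{\eta\in M_j}|\langle u,\psi_\eta\rangle|,\qquad P[\sigma]=2^{-3j/2}\sum_{\eta\in M_j}\sigma_\eta\psi_\eta .$$

By (1), $\Lambda(u)\le C\lambda^{1/2}\|u\|_1$. Also, $P[\sigma]$ is smooth and

$$\|P[\sigma]\|_\infty\le C\lambda^{1/2}\|\sigma\|_\infty,\qquad\|\nabla P[\sigma]\|_\infty\le C\lambda^{3/2}\|\sigma\|_\infty.\tag{2}$$

## 2. Main results

### 2.1. Mathematical model of inpainting

Let $\Gamma$ be a finite union of disjoint simple closed $C^\infty$ curves. Their curvature may vanish. An *image* is a compactly supported real function $f$ such that:

- on each component of $\mathbb R^2\setminus\Gamma$, $f$ agrees with a function in $C^\infty(\mathbb R^2)$;
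- the jump $[f]$ across $\Gamma$ vanishes nowhere.

The image is *piecewise constant* if it is constant on each component. We denote by $D^kf$ the pointwise derivatives off $\Gamma$.

Fix $0<\delta\le1$. A *mask of size $h$* is a measurable set $\Omega$ of one of the following two types.

- *Holes.* $\Omega$ is a union of any number of sets of diameter at most $h$, with mutual distances at least $\delta h$.
- *Strip.* $\Omega\subset\{|x_2|<h/2\}$, and $\Gamma$ is transversal to the line $x_2=0$.

A function $u\in BV(\mathbb R^2)$ is *admissible* if $u=f$ a.e. outside $\Omega$. We choose the scale $j$ in $\Lambda$ by

$$h^{-5/8}\le2^j<2h^{-5/8}.$$

The shearlets of this scale are thinner than $h$ and longer than $h$. We minimize over admissible functions the convex functional

$$J_0(u)=TV(u)+\Lambda(u).$$

For general images, let $m\ge1$. Given $v=(v_0,\dots,v_m)$ with $v_k\in BV(\mathbb R^2;(\mathbb R^2)^{\otimes k})$, put $v_{m+1}=0$ and form the vector measure $\mathcal Dv=\big(h^k(Dv_k-v_{k+1})\big)_{k=0}^m$. We define the convex functionals

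$$TV_m(u)=\inf\{|\mathcal Dv|(\mathbb R^2):v_0=u\},\qquad J_m(u)=TV_m(u)+h^{-1}\Lambda(u).$$

In contrast with [2], the different orders are coupled through one Euclidean norm.

In the following statements, $C$ and $h_0$ depend only on $f,\delta,N,m$ and the frame.

**Theorem 1.** *Let $f$ be a piecewise constant image and $N\in\mathbb N$. There are $C,h_0>0$ such that the following holds for every mask of size $h<h_0$. If $0\le\varepsilon\le1$ and $u$ is admissible with $J_0(u)\le J_0(f)+\varepsilon$, then*
$$\|u-f\|_1\le C\,(h\sqrt\varepsilon+h^N).$$
*In particular, every admissible minimizer of $J_0$ satisfies $\|u-f\|_1\le Ch^N$.*

**Theorem 2.** *Let $f$ be a piecewise constant image and $N\in\mathbb N$. Assume that the holes are open discs, or that $\Omega$ is the whole strip. For $h<h_0$, the functional $J_0$ has a unique admissible minimizer. It is obtained from $f$ by replacing each arc of $\Gamma\cap\Omega$ by a $C^\infty$ arc in $\Omega$ with the same endpoints, keeping the values on the two sides. In suitable Cartesian coordinates, the old and new arcs are graphs of functions $\varphi,\tilde\varphi$ on the same interval, and*
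$$\|\tilde\varphi-\varphi\|_{C^1}\le Ch^N.$$

**Theorem 3.** *Let $f$ be an image, $m\ge1$ and $N\in\mathbb N$. There are $C,h_0>0$ such that the following holds for every mask of size $h<h_0$. If $0\le\varepsilon\le1$ and $u$ is admissible with $J_m(u)\le J_m(f)+\varepsilon$, then*
$$\|u-f\|_1\le Ch\big(\varepsilon+h^m\|D^{m+1}f\|_1\big)^{1/2}+Ch^N.$$
*In particular, minimizing $J_m$ to within $h^m$ gives an error $O(h^{1+m/2})$.*

**Remark 1.** The shearlet term cannot be omitted. The proof of Theorem 2 with $p=0$ shows that $TV$ alone produces chords. For a disc of diameter $h$ centered at a point of $\Gamma$ with nonzero curvature, its $L^1$ error is therefore of exact order $h^3$. Note also that Theorems 1 and 3 allow most of the image to be missing, since a grid of square holes leaves only a fraction $O(\delta)$ visible.

**Remark 2.** To compare with [16, 18], observe that the subband of $u-f$ at frequency $2^{2i}$ has $L^2$ norm at most $C2^{2i}\|u-f\|_1$. Let $f$ be piecewise constant and $h=2^{-\alpha i}$, with *any* $\alpha>0$. By Theorem 1, a minimizer of $J_0$ recovers this subband with error $O(2^{-Ni})$ for every $N$. The same holds for the first derivatives of $f$, which are distributions on $\Gamma$ with smooth density, as in [16]. Our data are the masked image rather than a masked subband, and we make no claim about ℓ¹ minimization alone.

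The results are asymptotic in $h$. They do not cover corners, junctions, or strips tangent to an edge.

## 3. Useful technical results

Put $K=h^{-1/24}$, so that

$$h=K^{-24},\qquad \lambda\simeq K^{30},\qquad h\lambda^{1/2}\simeq K^{-9},\qquad h\lambda\simeq K^{6}.\tag{3}$$

Let $\gamma(s)$ parametrize $\Gamma$ by arc length. Let $\nu(s)$ be the unit normal pointing toward the larger one-sided value of $f$, so that $[f]>0$. Define $\kappa$ by $\nu'=\kappa\gamma'$. Near $\Gamma$ we use the coordinates $x=\gamma(s)+y\nu(s)$, with Jacobian $Q=1+y\kappa$. Then $\operatorname{div}\nu=\kappa/Q$. We write $d(x)=\operatorname{dist}(x,\Gamma)$.

Let $\mathcal E$ be the set of the eight unit vectors with angles $\pi/8+l\pi/4$.

**Lemma 1.** *There are $A\ge1$ and $\delta_0\in(0,1)$ with the following property. Every arc of $\Gamma$ of length $Ah$, and every segment of length $Ah$ with direction in $\mathcal E$, contains a subarc of length $\delta_0h$ at distance at least $\delta_0h$ from $\Omega$.*

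**Proof.** It suffices to find one point at distance at least $2\delta_0h$ from $\Omega$. For a strip this follows from transversality.

For holes, take $A=4$ and $\delta_0=\delta/4$. Suppose that the initial point is closer than $\delta h/2$ to a hole $U$. The final point is then farther than $\delta h/2$ from $U$. Hence some intermediate point has distance exactly $\delta h/2$ from $U$, and so at least $\delta h/2$ from the other holes. □

Let $T_\eta=\{r_\eta\le K\}$. This set has width $O(K\lambda^{-1})$ and length $O(K\lambda^{-1/2})$. Define the clusters

$$S(R)=\{\eta\in M_j:\ \gamma(s)\in T_\eta\text{ and }|n_\eta\cdot\gamma'(s)|\le R\lambda^{-1/2}\text{ for some }s\},\qquad S=S(K^2).$$

Let $\sigma^S_\eta=\operatorname{sgn}\langle f,\psi_\eta\rangle$ for $\eta\in S$ and $\sigma^S_\eta=0$ otherwise. Put $p_S=P[\sigma^S]$. We call $\sigma$ a *certificate* if $\|\sigma\|_\infty\le1$ and $\sigma=\sigma^S$ on $S$.

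**Lemma 2.** *(i) Let $R\ge K$, $\eta\in S(R)$ and $x=\gamma(s)+y\nu(s)$ with $|y|\le2h$. Then, for all $k,N$,*
$$|\partial_s^k\psi_\eta(x)|\le C\lambda^{3/4}(R\lambda^{1/2})^k(1+r_\eta(x))^{-N}.$$

*(ii) We have $|p_S|+\lambda^{-1}|\nabla p_S|\le CK^2$ everywhere, and $|(h\partial_s)^kp_S|\le CK^2$ for $|y|\le2h$. There is $C_0$ such that $p_S$ and each of its derivatives are negligible where $d>C_0K^3/\lambda$.*

**Proof.** (i) Let $s_\eta$ be a parameter as in the definition of $S(R)$. Then $|\gamma(s)-\gamma(s_\eta)|\le\lambda^{-1/2}(r_\eta(x)+2K)$. The tangent line is a Lipschitz function of the point of $\Gamma$, and $\partial_sx=Q\gamma'$. Hence
$$|n_\eta\cdot\partial_sx|\le CR\lambda^{-1/2}(1+r_\eta(x)).$$
The higher derivatives of $x$ are bounded. So, for $k\ge1$, the $k$-th derivatives of $\lambda\,n_\eta\cdot x$ and $\lambda^{1/2}\tau_\eta\cdot x$ are at most $C(R\lambda^{1/2})^k(1+r_\eta(x))$. The chain rule and (1) give the claim.

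(ii) By (1), the terms with $x\notin T_\eta$ have a negligible sum, also after differentiation. For $\eta\in S$, the long axis of $T_\eta$ makes an angle $O(K^2\lambda^{-1/2})$ with $\gamma'(s_\eta)$. Therefore $T_\eta\subset\{d\le C_0K^3/\lambda\}$, which proves the last assertion.

For fixed $x$, the points $\gamma(s_\eta)$ with $\eta\in S$ and $x\in T_\eta$ lie within $CK\lambda^{-1/2}$ of each other. The corresponding directions lie, up to sign, in an angle of size $CK^2\lambda^{-1/2}$. By (F2), only $O(K^2)$ families occur. The remaining bounds follow from (1), part (i) and $hK^2\lambda^{1/2}\le1$. □

**Lemma 3.** *The sum $\sum_{\eta\in M_j\setminus S}|\langle f,\psi_\eta\rangle|$ is negligible. Consequently, for every certificate $\sigma$, every $u\in L^1$ and every $N$,*
$$\Lambda(u)-\Lambda(f)\ge\langle P[\sigma],u-f\rangle-Ch^N.\tag{4}$$

**Proof.** Write $n=n_\eta$. Let $\psi_\eta^{(k)}$ have Fourier transform $(\lambda/(2\pi i\,\xi\cdot n))^k\hat\psi_\eta$. These functions also satisfy (F1) and (1). Applying the divergence theorem $L$ times gives

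$$\langle f,\psi_\eta\rangle=\sum_{k=1}^L(-\lambda)^{-k}\int_\Gamma[\partial_n^{k-1}f]\,(n\cdot\nu)\,\psi_\eta^{(k)}ds+(-\lambda)^{-L}\int_{\mathbb R^2\setminus\Gamma}\partial_n^Lf\;\psi_\eta^{(L)}dx .$$

The absolute values of the last terms sum to $O(\lambda^{5/4-L})$, and $L$ is arbitrary. In the curve integrals, the parts over $\Gamma\setminus T_\eta$ have a negligible sum by (1).

There remain $O(\lambda^2)$ indices $\eta\notin S$ for which $T_\eta$ contains a point $\gamma(s_\eta)$. For these, $|n\cdot\gamma'(s_\eta)|>K^2\lambda^{-1/2}$. Substitute $s=s_\eta+K\lambda^{-1/2}t$, and insert a fixed smooth compactly supported cutoff in $t$ that equals $1$ on $\Gamma\cap T_\eta$. Express $\psi_\eta^{(k)}$ by Fourier inversion. For $\xi\in\operatorname{supp}\hat\psi_\eta$, the phase $\Phi(t)=\xi\cdot\gamma(s)$ satisfies
$$|\Phi'|\ge cK^3,\qquad|\Phi^{(l)}|\le CK^2\quad(l\ge2)$$
on the support of the cutoff. The amplitude has bounded derivatives. Repeated integration by parts shows that each integral is negligible, uniformly in $\eta$.

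Finally, $\Lambda(u)\ge\langle P[\sigma],u\rangle$ and $\Lambda(f)\le\langle P[\sigma],f\rangle+2\sum_{\eta\notin S}|\langle f,\psi_\eta\rangle|$. This gives (4). □

Fix an even Schwartz function $\theta$ with $\theta(0)=1$, $\hat\theta\ge0$ and $\operatorname{supp}\hat\theta\subset\{0.19\le|\omega|\le0.24\}$. Since $\theta''(0)<0$ and $|\theta(t)|<1$ for $t\ne0$,

$$\theta(t)^2\le1-c\min(t^2,1).\tag{5}$$

Expressions such as $b(s)\theta(\lambda y)$ are understood to be multiplied by a fixed cutoff in $y$, equal to $1$ near $0$, and extended by zero. Put $\Omega^+=\{x:\operatorname{dist}(x,\Omega)\le\delta_0h/2\}$.

The next lemma is the main tool. It shows that an edge profile with a prescribed amplitude can be synthesized on the mask, with small coefficients and without using the cluster.

**Lemma 4.** *Let $\theta_*\in\{\theta,\theta'\}$, and let $b\in C^\infty(\Gamma)$ satisfy $|b^{(k)}|\le C_kh^{-k}$ for all $k\ge0$. For every $N$ there is a sequence $\sigma$, vanishing on $S$, such that*
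$$\|\sigma\|_\infty\le CK^{-7},\qquad|P[\sigma]-b(s)\theta_*(\lambda y)|\le Ch^N\ \text{ on }\Omega^+.$$

**Proof.** *Step 1: modifying $b$ on visible arcs.* Let $L$ be a large integer. Using a partition of unity, write $b=\sum b_i$ with $O(1/h)$ terms, supported in arcs of length $Ah$ with bounded overlap. In the $i$-th arc choose a subarc as in Lemma 1, with midpoint $s_i$. Fix $\chi_0,\dots,\chi_{L-1}\in C_c^\infty(-\delta_0/2,\delta_0/2)$ biorthogonal to $1,t,\dots,t^{L-1}$, and put

$$B_i(s)=b_i(s)-\sum_{k<L}\chi_k\!\left(\tfrac{s-s_i}h\right)\int b_i(s_i+ht)\,t^kdt,\qquad B=\sum_iB_i .$$

Each $B_i$ has $L$ vanishing moments, and $|B^{(k)}|\le Ch^{-k}$. Moreover $B(s)=b(s)$ whenever $\operatorname{dist}(\gamma(s),\Omega)<\delta_0h$.

Let $q=B(s)\theta_*(\lambda y)$. At points of $\Omega^+$ with $|y|<\delta_0h/2$, we have $q=b(s)\theta_*(\lambda y)$. At the other points of $\Omega^+$ both functions are negligible, since $h\lambda\simeq K^6$.

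*Step 2: the spectrum of $q$.* Write $\theta_*(\lambda y)=\int\hat\theta_*(\omega)e^{2\pi i\lambda\omega y}d\omega$. For $\xi\notin\mathcal A$, the gradient of the phase $\lambda\omega y(x)-\xi\cdot x$ has length at least $c(\lambda+|\xi|)$. Its higher derivatives are $O(\lambda)$, and each derivative of the amplitude costs a factor $1/h$. Integration by parts gives
$$|\hat q(\xi)|\le C_k\big(h(\lambda+|\xi|)\big)^{-k},\qquad\xi\notin\mathcal A,\ k\in\mathbb N .$$
Define $q_0$ by $\hat q_0=\mathbb 1_{\mathcal A}\hat q$. Then $\|q-q_0\|_\infty$ is negligible.

*Step 3: the coefficients.* In $\langle q,\psi_\eta\rangle=\iint\theta_*(\lambda y)B(s)\psi_\eta\,Q\,ds\,dy$ we may restrict to $|y|\le K/(4\lambda)$, with negligible error.

Suppose first that $\eta\in S(K^7)$. The vanishing moments, Taylor's formula and Lemma 2(i) give
$$\Big|\int B_i\,\psi_\eta\,Q\,ds\Big|\le Ch\lambda^{3/4}(hK^7\lambda^{1/2})^L\le Ch\lambda^{3/4}K^{-2L}.$$
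Summing over $i$ and taking $L$ large, we obtain

$$\lambda^{3/4}|\langle q_0,\psi_\eta\rangle|\le Ch^{N+1},\qquad\eta\in S(K^7).\tag{6}$$

Suppose now that $\eta\notin S(K^7)$. The points with $r_\eta(x)>K/2$ contribute negligibly. At the other points we have $\gamma(s)\in T_\eta$. These values of $s$ lie in one arc of length $CK\lambda^{-1/2}$, on which $|n_\eta\cdot\gamma'|\ge\frac12K^7\lambda^{-1/2}$. For fixed $y$, the function $\lambda\,n_\eta\cdot x$ is therefore monotone on this arc, with derivative at least $cK^7\lambda^{1/2}$ in absolute value. By (1), the integral of $|\psi_\eta|$ over the arc is at most $C\lambda^{1/4}K^{-7}$. Integration in $y$ contributes a factor $C/\lambda$. Hence
$$\lambda^{3/4}|\langle q_0,\psi_\eta\rangle|\le CK^{-7}.$$

*Step 4.* Let $\sigma_\eta=\lambda^{3/4}\langle q_0,\psi_\eta\rangle$ for $\eta\notin S$, and $\sigma_\eta=0$ on $S$. By Step 3, $\|\sigma\|_\infty\le CK^{-7}$. By (F3), (6) and (2), $\|P[\sigma]-q_0\|_\infty\le Ch^N$. Steps 1 and 2 complete the proof. □

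## 4. Inpainting of piecewise constant images

We divide the mask into *pieces* $(U,O)$. For holes, $U$ is one hole and $O$ is its open $\delta h/2$-neighborhood. These neighborhoods are disjoint. For a strip, $U=\Omega$ and $O=\{|x_2|<2h\}$.

For a hole, we place the origin in $U$ and, if $\Gamma$ meets $O$, take the $x_2$-axis parallel to a tangent of $\Gamma\cap O$. In both cases $O$ lies in the slab $\{|x_2|<2h\}$. The set $\Gamma\cap O$ is covered by finitely many arcs of $\Gamma$, at most one for a hole, of the form $x_1=\varphi_i(x_2)$, $|x_2|\le2h$. They satisfy

$$|\varphi_i'|\le C,\qquad|\varphi_i''|\le Ch^{-5/8},\qquad|\varphi_i-\varphi_k|\ge c\quad(i\ne k).\tag{7}$$

We call a set $E$ *regular in $O$* if it agrees in $O$ with a subset of the slab bounded by finitely many $C^2$ graphs satisfying (7). We allow the case of no graph. On the graphs, $\kappa_E$ denotes the divergence of the inner unit normal. We let $d_E$ be the horizontal distance to the graphs, with $d_E=\infty$ if there are none.

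The sets $E_t=\{f>t\}$ are regular in each $O$. Their inner normal is $\nu$, so $\kappa_{E_t}=\kappa$.

### 4.1. Proof of Theorem 1 (error estimate)

The theorem follows from two propositions, proved in Section 4.1.1.

**Proposition 1.** *For every $N$ and small $h$, there is a certificate $\sigma$ with $|P[\sigma]-\kappa|\le Ch^N$ on $\Gamma\cap\Omega^+$.*

**Proposition 2.** *Let $(U,O)$ be a piece, let $E$ be regular in $O$, and let $p=P[\sigma]$ with $\|\sigma\|_\infty\le1$. Assume that $|p-\kappa_E|\le\rho$ at the points of the graphs within distance $\delta_0h/2$ of $U$, where $\rho\ge0$. If $F\triangle E$ is a subset of $U$ of finite measure, then*
$$\operatorname{Per}(F;O)-\operatorname{Per}(E;O)+\int p\,(\mathbb 1_F-\mathbb 1_E)\ge\int_{F\triangle E}\big(ch^{-2}\min(d_E,h)-\rho\big)\,dx .$$

We may assume $N\ge2$. Take $p=P[\sigma]$ from Proposition 1, with error $\rho\le h^{2N}$. Let $F_t=\{u>t\}$. By (4) and the coarea formula,

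$$\varepsilon+h^{2N}\ge\int_{\mathbb R}\Big(\operatorname{Per}(F_t)-\operatorname{Per}(E_t)+\int p\,(\mathbb 1_{F_t}-\mathbb 1_{E_t})\Big)dt .$$

Since $F_t\triangle E_t\subset\Omega$ up to a null set, the integrand is the sum of its contributions from the pieces.

Put $r=h\sqrt\varepsilon+h^N\le2h$. Where $d_{E_t}>r$, the integrand on the right of Proposition 2 is at least $crh^{-2}$. The points with $d_{E_t}\le r$ lie in $\{d\le r\}$, which has area at most $Cr$. There are no such points if $|t|>\|f\|_\infty$. Since $\int|F_t\triangle E_t|\,dt=\|u-f\|_1$, we obtain
$$crh^{-2}\|u-f\|_1\le Cr^2h^{-2}+\varepsilon+h^{2N}\le Cr^2h^{-2}.$$
Thus $\|u-f\|_1\le Cr$. □

#### 4.1.1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By Lemma 2(ii), Lemma 4 applies to $b=K^{-2}(\kappa-p_S\circ\gamma)$ and $\theta_*=\theta$. Let $\sigma'$ be the resulting sequence, with $N+1$ in place of $N$. Since $\|K^2\sigma'\|_\infty\le CK^{-5}$, the sequence $\sigma=\sigma^S+K^2\sigma'$ is a certificate. On $\Gamma\cap\Omega^+$ we have $P[\sigma]=p_S+K^2b+O(h^N)=\kappa+O(h^N)$. □

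**Proof of Proposition 2.** We may assume that $\operatorname{Per}(F;O)<\infty$. Let $\epsilon_E=2\cdot\mathbb 1_E-1$. Within horizontal distance $Ch$ of each graph, let $z$ be the field of Lemma 5 in the Appendix, with the sign that makes it the inner normal of $E$. Elsewhere let $z=c_1\epsilon_E\,(0,x_2/h)$, where $c_1$ is the constant of that lemma.

By (7), these definitions give a Lipschitz field with $|z|\le1$. Therefore

$$\operatorname{Per}(F;O)-\operatorname{Per}(E;O)\ge\int_Oz\cdot D(\mathbb 1_F-\mathbb 1_E)=\int_{F\triangle E}\epsilon_E\operatorname{div}z .$$

It remains to bound $\epsilon_E(\operatorname{div}z-p)$ from below at a point $x\in U$. By (2), $|p|\le Ch^{-5/8}$ and $|\nabla p|\le Ch^{-15/8}$. Away from the graphs, $\epsilon_E\operatorname{div}z=c_1/h$, which dominates $|p|$.

Near a graph, let $x^*$ be its point at the height of $x$. Lemma 5 gives
$$\epsilon_E(\operatorname{div}z-p)(x)\ge\tfrac{c_1}4h^{-2}\min(d_E,h)-|\kappa_E(x^*)-p(x)|.$$
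If $d_E\le\delta_0h/2$, the last term is at most $\rho+Ch^{-15/8}d_E$. Otherwise it is at most $Ch^{-5/8}$. In both cases everything except $\rho$ is absorbed by half of the first term. □

### 4.2. Proof of Theorem 2 (sharp edges)

*Existence.* By Theorem 1 with $\varepsilon=1$, a minimizing sequence is bounded in $BV$. A subsequence converges in $L^1_{\rm loc}$ to an admissible $u$, and each shearlet coefficient converges. Lower semicontinuity of $TV$ and Fatou's lemma show that $u$ is a minimizer.

*Linearization.* The functional $\Lambda$ is the ℓ¹ norm composed with a bounded linear map $L^1\to\ell^1$. In particular it is continuous, so the sum and chain rules for subdifferentials apply [12, Chapter I, Section 5]. They give $p=P[\sigma]\in\partial\Lambda(u)$, with $\|\sigma\|_\infty\le1$, such that $u$ minimizes
$$G(v)=TV(v)+\langle p,v\rangle$$
over admissible $v$. For any other minimizer $u'$ of $J_0$, we have $G(u')-G(u)\le J_0(u')-J_0(u)=0$. Hence it suffices to show that $G$ has a unique minimizer, of the stated form.

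*The candidate.* Let $x_1=\varphi(x_2)$, $t_1<x_2<t_2$, be a hidden arc, and let $m_0$ be the slope of its chord. A graph $\tilde\varphi$ with the same orientation has curvature $p$ if
$$\tilde\varphi''=\mp(1+\tilde\varphi'^2)^{3/2}\,p(\tilde\varphi,x_2),$$
where the sign is fixed by the orientation. Solve this equation with $\tilde\varphi(t_1)=\varphi(t_1)$ and initial slope in $[m_0-1,m_0+1]$.

Since $h\|p\|_\infty\le Ch^{3/8}$, the solutions exist on $[-2h,2h]$, and their slopes vary by $O(h^{3/8})$. By the intermediate value theorem, one of them satisfies $\tilde\varphi(t_2)=\varphi(t_2)$. The new graphs are smooth and satisfy (7).

In the case of a disc, the squared distance to its center is strictly convex in arc length along the old and new graphs, because their curvatures are $O(h^{-5/8})$. Thus each graph lies inside the disc between the two endpoints and meets the circle nowhere else. For the same reason, if $\Gamma$ does not enter a disc, it meets the circle at most once.

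Let $\tilde f$ be obtained from $f$ by replacing every hidden arc by the corresponding new arc. Then $\tilde f$ is admissible.

*Uniqueness.* Let $v$ be admissible, $F_t=\{v>t\}$ and $\tilde E_t=\{\tilde f>t\}$. Fix a piece $(U,O)$. Let $E'$ be the regular set that agrees with $\tilde E_t$ in $U$ and is bounded by the *whole* graphs $\tilde\varphi$ of the arcs of $\partial\tilde E_t\cap U$.

The sets $E'$ and $E_t$ have the same outer trace almost everywhere on $\partial U$. Put $F'=(F_t\cap U)\cup(E'\setminus U)$. A perimeter in $O$ is the sum of its parts in $U$ and in $O\setminus\overline U$, plus the $L^1$ distance between the two traces on $\partial U$ [1, Section 3.8]. Hence
$$\operatorname{Per}(F_t;O)-\operatorname{Per}(\tilde E_t;O)=\operatorname{Per}(F';O)-\operatorname{Per}(E';O).$$

Apply Proposition 2 to $E'$ and $F'$ with $\rho=0$, sum over the pieces, and integrate in $t$. Since $d_{E'}>0$ almost everywhere, we get $G(v)>G(\tilde f)$ unless $v=\tilde f$. So $\tilde f$ is the unique minimizer.

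*Accuracy.* The function $g=\tilde\varphi-\varphi$ vanishes at $t_1$ and $t_2$, and $|g''|\le Ch^{-5/8}$. Since the jump of $f$ is bounded below, Theorem 1 gives $\|g\|_{L^1(t_1,t_2)}\le Ch^{3N+2}$.

Let $l=h^{N+1}$. If $t_2-t_1\le l$, Rolle's theorem gives $|g'|\le Ch^N$ on $[t_1,t_2]$. Otherwise, on subintervals of length $l$,
$$\|g'\|_\infty\le C\big(l^{-2}\|g\|_1+l\|g''\|_\infty\big)\le Ch^N .$$
The bound on $g$ follows by integration. □

## 5. Inpainting of piecewise smooth images

Let $\mathbf f=(f,Df,\dots,D^mf)$. The measure $\mathcal D\mathbf f$ has an absolutely continuous part of mass
$$R_m=h^m\|D^{m+1}f\|_1,$$
and a part on $\Gamma$ with density $(h^k[D^kf]\otimes\nu)_{k=0}^m$. Let $H(s)=(H_0,\dots,H_m)$ be the vector $(h^k[D^kf])_k$ normalized to length one. Since $[f]\ge c$, we have $H_0-1=O(h^2)$ and $H_k=O(h^k)$ for $k\ge1$. The same bounds hold for all their derivatives in $s$.

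### 5.1. Proof of Theorem 3 (higher-order total variation)

We need the following proposition, proved in Section 5.1.1.

**Proposition 3.** *For every $N$ and small $h$, there are a certificate $\sigma$ and smooth compactly supported tensor fields $Z=(Z_0,\dots,Z_m)$, with $Z_k$ of order $k+1$, such that:*

*(i) $Z_{k-1}=-h\operatorname{div}Z_k$ for $1\le k\le m$;*

*(ii) $Z_k=H_k\otimes\nu$ on $\Gamma$;*

*(iii) $|Z|\le1-c\min(\lambda^2d^2,1)$;*

*(iv) $|\operatorname{div}Z_0-h^{-1}P[\sigma]|\le Ch^N+C(Kh)^{-1}\mathbb 1_{\{d>h\}}$ on $\Omega$.*

Apply it with $2N$ in place of $N$. Choose $v$ with $v_0=u$ and $|\mathcal Dv|(\mathbb R^2)\le TV_m(u)+h^{2N}$. Put
$$w=v-\mathbf f,\qquad I=\int\min(\lambda^2d^2,1)\,d|\mathcal Dv| .$$

We first bound the total mass. By Lemmas 2 and 3, $\Lambda(f)$ differs negligibly from $\langle p_S,f\rangle=O(K^5/\lambda)$. By (3), $J_m(f)\le C$, and hence $|\mathcal Dv|(\mathbb R^2)\le C$.

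By (i), integration by parts cancels all terms involving $w_1,\dots,w_m$, so that
$$\int Z\cdot d\mathcal Dw=-\int w_0\operatorname{div}Z_0 .$$
By (ii) and (iii),
$$\int Z\cdot d\mathcal D\mathbf f\ge|\mathcal D\mathbf f|(\mathbb R^2)-2R_m\ge TV_m(f)-2R_m,\qquad\int Z\cdot d\mathcal Dv\le|\mathcal Dv|(\mathbb R^2)-cI .$$
Combining these relations with (4) and $J_m(u)\le J_m(f)+\varepsilon$ yields

$$cI\le\varepsilon+2R_m+Ch^{2N}+\int w_0\,\big(\operatorname{div}Z_0-h^{-1}P[\sigma]\big).\tag{8}$$

The function $w_0=u-f$ vanishes outside $\Omega$. Lemma 6 in the Appendix gives
$$\|w_0\|_1\le Ch,\qquad\int_{d>h}|w_0|\le Ch\,(I+R_m).$$
By (iv), the integral in (8) is therefore at most $Ch^{2N}+CK^{-1}(I+R_m)$. Absorbing the term with $I$, we obtain $I\le C(\varepsilon+R_m+h^{2N})$.

Finally, $\min(d,h)\le h\min(\lambda d,1)$. Lemma 6 and the Cauchy–Schwarz inequality give
$$\|u-f\|_1\le C\int\min(d,h)\,d|\mathcal Dw|\le Ch\,(I^{1/2}+R_m).$$
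Since $R_m\le1$ for small $h$, the theorem follows. □

#### 5.1.1. Proof of Proposition 3

*The certificate.* Define
$$\beta=H_0^{-1}\Big(\kappa+h^{-1}\sum_{k=1}^mH_k\cdot(H_{k-1}\otimes\nu)\Big),\qquad b=\beta-h^{-1}p_S\circ\gamma,$$
$$\tilde p=h^{-1}p_S+b(s)\,\theta(\lambda y)+\lambda\,\theta'(\lambda y).$$
Then $\tilde p=\beta$ on $\Gamma$. The function $\beta$ and its derivatives are bounded, so $(h\partial_s)^kb=O(K^2/h)$ by Lemma 2. Since $K^3/\lambda=o(h)$, the function $\tilde p$ and each of its derivatives are negligible where $d\ge h$.

Apply Lemma 4, with $N+2$ in place of $N$, to the pairs $(hK^{-2}b,\theta)$ and $(1,\theta')$. Call the resulting sequences $\sigma'$ and $\sigma''$, and put
$$\sigma=\sigma^S+K^2\sigma'+h\lambda\,\sigma''.$$
Off $S$ we have $|\sigma_\eta|\le C(K^{-5}+K^{-1})$. Thus $\sigma$ is a certificate, and

$$|h^{-1}P[\sigma]-\tilde p|\le Ch^N\quad\text{on }\Omega.\tag{9}$$

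*The fields near $\Gamma$.* For $|y|\le2h$, define
$$X_0=H_0+\int_0^yQ\,\tilde p\,dy',\qquad X_k=H_k-h^{-1}\int_0^yX_{k-1}\otimes\nu\,dy',\qquad Y_k=X_k/Q .$$
Since $\operatorname{div}(Y_k\otimes\nu)=Q^{-1}\partial_y(QY_k)$, we have

$$\operatorname{div}(Y_0\nu)=\tilde p,\qquad-h\operatorname{div}(Y_k\otimes\nu)=Y_{k-1}\otimes\nu.\tag{10}$$

Let $X^*=X-(\theta(\lambda y),0,\dots,0)$. We claim that

$$(h\partial_s)^aX^*=O(K^{-1})\quad(a\ge0),\qquad(\lambda^{-1}\partial_y)^aX^*=O(K^{-1})\quad(a\le2).\tag{11}$$

Indeed,
$$X_0^*=H_0-1+\int_0^y\Big(\kappa\,\lambda y'\,\theta'(\lambda y')+Q\,h^{-1}p_S+Q\,b\,\theta(\lambda y')\Big)dy'.$$
By Lemma 2(ii) and (3), the three terms contribute, respectively,
$$O(\lambda^{-1}),\qquad O(h^{-1}K^2\cdot K^3\lambda^{-1})=O(K^{-1}),\qquad O(K^{-4}).$$
The same bounds hold after applying $(h\partial_s)^a$. The integrand is $O(\lambda K^{-4})$ and its $y$-derivative is $O(\lambda^2K^{-4})$. This proves (11) for $X_0^*$. For $k\ge1$ it follows by induction, using $|y|\le2h$, $h^{-1}\int|\theta(\lambda y)|\,dy=O(K^{-6})$ and $\lambda^{-1}\partial_yX_k=-(h\lambda)^{-1}X_{k-1}\otimes\nu$.

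Consider $|Y|^2-\theta(\lambda y)^2$ as a function of $\lambda y$. By (11), its $C^2$ norm is $O(K^{-1})$. It vanishes at $y=0$ because $|H|=1$. Its derivative vanishes there too, since the choice of $\beta$ gives
$$\tfrac12\,\partial_y|Y|^2\big|_{y=0}=H_0\beta-h^{-1}\sum_{k=1}^mH_k\cdot(H_{k-1}\otimes\nu)-\kappa=0 .$$
It is therefore bounded by $CK^{-1}\min(\lambda^2y^2,1)$. Together with (5), this shows that

$$|Y|^2\le1-c\min(\lambda^2y^2,1).\tag{12}$$

*The cutoff.* Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and set
$$Z_k=(-h\operatorname{div})^{m-k}\big(\chi(y/h)\,Y_m\otimes\nu\big).$$
Then (i) holds. For $|y|\le h$, (10) gives $Z_k=Y_k\otimes\nu$ and $\operatorname{div}Z_0=\tilde p$. So (ii) holds, and (iii), (iv) follow in this region from (12) and (9).

For $h\le|y|\le2h$, the functions $\theta(\lambda y)$ and $\tilde p$ are negligible with all their derivatives. Moreover $h\partial_yX_k=-X_{k-1}\otimes\nu$ for $k\ge1$, and $\partial_yX_0=Q\tilde p$. With (11), this shows that $(h\partial_s)^a(h\partial_y)^lY=O(K^{-1})$ for all $a,l$. Hence $|Z|\le C/K$ and $|\operatorname{div}Z_0|\le C/(Kh)$ in this region.

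For $d>2h$ we have $Z=0$. By (9), $h^{-1}P[\sigma]=O(h^N)$ on $\Omega\cap\{d>h\}$. This proves (iii) and (iv) everywhere. □

## Appendix A. Additional proofs

**Lemma 5.** *Let $M\ge1$ and $c_1=1/(16M^3)$. Let $\varphi\in C^2[-2h,2h]$ satisfy $1+\varphi'^2\le M^2$ and $|\varphi''|\le c_1/(8h)$. Put*
$$r=x_1-\varphi(x_2),\qquad\nu=\frac{(1,-\varphi')}{(1+\varphi'^2)^{1/2}},\qquad\kappa=\operatorname{div}\nu=\frac{-\varphi''}{(1+\varphi'^2)^{3/2}}.$$
*There is a Lipschitz field $z$ on $\{|x_2|\le2h\}$ such that $|z|\le1$, $z=\nu$ on the graph, $z=c_1\operatorname{sgn}(r)(0,x_2/h)$ for $|r|\ge C(M)h$, and*
$$\operatorname{sgn}(r)\,(\operatorname{div}z-\kappa)\ge\tfrac{c_1}4h^{-2}\min(|r|,h)\quad\text{a.e.}$$

**Proof.** Let
$$a(r)=\max(-1,\min(r/h,1)),\qquad\zeta(r)=\Big(1-8c_1^2M^2h^{-1}\int_0^ra\Big)_+ .$$
The support of $\zeta$ is an interval of length $O(h)$ containing $[-h,h]$. Let $\tilde\zeta$ equal $1$ on this interval and decrease linearly to $0$ over a length $16Mh$ on each side. Define
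$$z=\zeta(r)\,\nu+c_1a(r)\,\frac{x_2}h\,\big(\tilde\zeta(r)\varphi',\,1\big).$$

Where $\zeta>0$ the two terms are orthogonal. Since $2h^{-1}\int_0^ra\ge a^2$, we get $|z|^2\le\zeta+4c_1^2M^2a^2\le1$ there. Elsewhere $|z|\le2c_1M\le1$.

Using $a'(\tilde\zeta-1)=0$, we compute
$$\operatorname{div}z-\kappa=\frac{c_1a}h+\zeta'\,(1+\varphi'^2)^{1/2}+(\zeta-1)\kappa+c_1a\,\frac{x_2}h\,\varphi'\,\tilde\zeta'.$$
Note that $1-\zeta\le|a|$. The last three terms are bounded in absolute value by $\frac12$, $\frac18$ and $\frac18$ times $c_1|a|/h$, respectively. The inequality follows. □

**Lemma 6.** *Let $w=(w_0,\dots,w_m)$ have $BV$ components, with $w_0=0$ a.e. outside $\Omega$. For $r\in\{0,h\}$,*
$$\int_{d>r}|w_0|\,dx\le C\int_{d\ge r}\min(d,h)\,d|\mathcal Dw| .$$

**Proof.** Mollification commutes with $\mathcal D$, and the weight on the right is bounded and upper semicontinuous. It therefore suffices to treat smooth $w$ for which $w_0$ vanishes at all points at distance at least $\delta_0h$ from $\Omega$.

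For $x\in\mathbb R^2$ and $e\in\mathcal E$, put $g_k(t)=w_k(x+te)\cdot e^{\otimes k}$ and $g_{m+1}=0$. Repeated integration gives
$$g_0(t)=\sum_{k=0}^mg_k(0)\frac{t^k}{k!}+\sum_{k=0}^m\int_0^t\frac{(t-t')^k}{k!}\,(g_k'-g_{k+1})(t')\,dt'.$$
On $[0,Ah]$, the second sum is at most $C\int_0^{Ah}|\mathcal Dw|(x+te)\,dt$.

By Lemma 1, $g_0$ vanishes on a subinterval of length $\delta_0h$. The polynomial in the first sum obeys the same bound on that subinterval. By equivalence of norms on polynomials of degree at most $m$, it does so on all of $[0,Ah]$, with a larger constant. Thus

$$|w_0(x)|\le C\int_0^{Ah}|\mathcal Dw|(x+te)\,dt.\tag{13}$$

Let $d(x)>r$. If $x$ lies in a fixed small tubular neighborhood of $\Gamma$, choose $e$ within an angle $\pi/8$ of $\nabla d(x)$. Then $d(x+te)\ge d(x)+t/2$ for $0\le t\le Ah$. Otherwise choose any $e$.

In both cases, the point $x'=x+te$ satisfies $d(x')>r$ and $t\le\min(2d(x'),Ah)$. Insert these two conditions in (13), sum over $e\in\mathcal E$, and integrate in $x$. Fubini's theorem gives the claim. □
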